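\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}

\title{Zooming Without Signalling:\\ Multiplayer Lipschitz Bandits and a Threshold at Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multiplayer information asymmetric Lipschitz bandits of Chang and Karthik when the players cannot exchange information at all, not even through the effect of their actions on each other's rewards. Actions are hidden, rewards are private, and a player who mispredicts the joint action receives adversarial feedback without being told. We prove that the minimax regret for zooming dimension $z$ is
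\[
T^{\max\{3/4,\;(z+1)/(z+2)\}}
\]
up to logarithmic factors. The single-player rate is therefore attainable without signalling if and only if $z\ge2$. In particular, $M\ge 2$ players with actions in $[0,1]^d$ attain the optimal worst-case regret $\widetilde O(T^{(Md+1)/(Md+2)})$ under asymmetry in both actions and rewards. Our algorithm is deterministic and does not know $z$. Our lower bound allows shared randomness.
\end{abstract}

\section{Introduction}

In a Lipschitz bandit, a learner repeatedly picks a point of a metric space and observes a noisy value of an unknown Lipschitz function there. On a $D$-dimensional cube, a uniform grid gives regret $\widetilde O(T^{(D+1)/(D+2)})$. The zooming algorithm refines the grid only near good arms and replaces $D$ by the zooming dimension $z\le D$. Both rates are optimal \cite{kleinberg2004,ksu,xarmed}.

Chang and Karthik \cite{ck} divide the coordinates of the arm among $M$ cooperating players, so that $D=Md$. The players may agree on a strategy in advance but may not communicate afterwards. When the reward is common (Problem A) or the actions are observed (Problem B), they adapt the zooming algorithm and obtain the exponent $(D+1)/(D+2)$. When actions are hidden and rewards are private (Problem C), they have no adaptive algorithm, and the exponent they state is $(2D+1)/(2D+2)$. The obstacle is that players with different data zoom in on different regions, and a joint action assembled from two good regions can be very bad.

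The usual remedy in multiplayer bandits is signalling: a player deviates on purpose, and the others read a message from the deviation or from its effect on their rewards. This builds the communication channel that the model was meant to exclude. It leaves the underlying question open. \emph{Can players who learn nothing from one another zoom in on the same arms, and at what cost?}

\paragraph{Our contribution}
We answer this question at the level of regret exponents. We introduce Problem D, a strengthening of Problem C in which a reward is reliable only for a player who has correctly predicted the joint action. This makes signalling impossible.
\begin{itemize}
\item We give a deterministic algorithm, \texttt{mZoom-D}, with regret $\widetilde O(T^{\max\{3/4,(z+1)/(z+2)\}})$ for all $z$ at once (Theorem~\ref{thm:upper}). It also runs in Problems A, B and C. Since $Md\ge2$, its worst-case regret is that of a single player who controls the whole joint action, up to logarithmic factors.
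\item We prove a matching lower bound for every $z\in[0,D]$ (Theorem~\ref{thm:lower}). For strategies that do not know the horizon, the exponent $3/4$ is forced by one fixed instance with $z=0$ (Theorem~\ref{thm:fixed}).
\end{itemize}

Informally, the threshold arises as follows. At resolution $\eps$, one player needs about $\eps^{-2}$ samples to decide whether to keep a cell. For two players to make the same decision with probability $1-\eps$, they need about $\eps^{-4}$. Paying this in each of $\eps^{-z}$ cells would give the exponent $(z+3)/(z+4)$. Our players never agree on which cells to keep. Each estimates the same \emph{distribution} on arms, and they sample from their estimates so that disagreements over long distances are rare. From $n\approx T\eps^2$ blocks of $\eps^{-2}$ samples, the average distance between their choices is about $n^{-1/2}+n^{-1/z}$. This is the rate at which an empirical measure converges in Wasserstein distance. It reaches $\eps$ when $T\approx\eps^{-4}+\eps^{-z-2}$, and for $z\ge2$ a single player needs that long anyway.

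\subsection{Related Works}

\paragraph{Lipschitz Bandits}
Uniform discretization was analyzed in \cite{kleinberg2004}, and adaptive discretization in \cite{ksu,xarmed}. We define the zooming dimension through near-optimal sets, as in \cite{xarmed,blin}. The hidden-bump lower bound, and the idea of nesting hard instances to obtain a single one, come from \cite{kleinberg2004,ksu}. Lipschitz bandits with collisions in place of joint actions are studied in \cite{chakraborty}.

\paragraph{Multiplayer works}
Problems A, B and C were introduced for finitely many arms in \cite{cjj}, and \cite{changlu} solves Problem B by signalling through actions. The closest works to ours are \cite{ck} and \cite{parada}. The latter treats an unknown Lipschitz constant and states a Problem C bound with leading exponent $(D+1)/(D+2)$. The Problem C bounds of both papers invoke a gap-independent $\widetilde O(\sqrt T)$ guarantee for the finite-armed subroutine \texttt{mDSEE} of \cite{cjj}. That subroutine has no such uniform guarantee. It fails under ties \cite{nguyen}, and Section~\ref{sec:lower} rules out the guarantee for every algorithm that learns only from prescheduled rounds. We use no finite-armed subroutine.

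In the collision setting, signalling is a standard tool \cite{sic,gan}. The program of doing without it is due to Bubeck and Budzinski \cite{bb}, Bubeck, Budzinski and Sellke \cite{bbs}, and Liu and Sellke \cite{ls}. Problem D is the joint-action analogue of the undetectable and adversarial collision models of \cite{ls}. In that setting $\widetilde O(\sqrt T)$ regret survives and collisions can be avoided entirely. In ours, $\sqrt T$ does not survive, and the algorithm must tolerate frequent disagreement.

\paragraph{Replicability and sampling}
Replicable algorithms use shared randomness to give identical outputs on independent data \cite{ilps}. See \cite{esfandiari,deb} for bandits and \cite{hiy} for approximate versions in PAC learning. Our $T^{3/4}$ lower bound adapts the coin argument of \cite{ilps}. Our algorithm borrows slow annealing from sequential Monte Carlo \cite{smc} and correlated sampling on trees from \cite{kt,charikar}. Its analysis uses the multiscale bound familiar from Wasserstein convergence \cite{dudley,weedbach}.

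\section{Preliminary}\label{sec:prelim}

There are $M\ge2$ players, each with action space $[0,1]^d$, and $T\ge2$ rounds. Put $D=Md$ and $\X=[0,1]^D$. The mean reward $\mu:\X\to[0,1]$ satisfies
\[
|\mu(\bm a)-\mu(\bm a')|\le L\|\bm a-\bm a'\|,
\]
where $\|\cdot\|$ is the sup norm and $L\ge1$ is a known power of two. Any other norm is covered by increasing $L$. With $\mu^*=\max\mu$ and $\Delta=\mu^*-\mu$, the regret of the joint actions $\bm a_1,\dots,\bm a_T$ is
\[
R_T=\E\sum_{t=1}^T\Delta(\bm a_t).
\]
The reward of arm $\bm a$ for player $i$ in round $t$ is $Y^i_t(\bm a)=f_i(\bm a,\omega_t)\in[0,1]$. It has mean $\mu(\bm a)$, and the $\omega_t$ are i.i.d. The rewards of different players in one round may have different laws and any dependence.

Let $N(r)$ be the least number of cubes of side $r/L$ that cover $\{\Delta\le r\}$. For $z\in[0,D]$, let $\F(c,z)$ be the class of instances with $N(r)\le cr^{-z}$ for all $0<r\le1$. We say that these have \emph{zooming dimension} $z$ with multiplier $c$. Every instance belongs to $\F((2L)^D,D)$. An instance in $\F(c,z)$ has $c\ge1$ and, since $\Delta\le1$,
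\begin{equation}\label{eq:volume}
\vol\{\Delta\le r\}\le cL^{-D}r^{D-z}\qquad\text{for all }r>0.
\end{equation}

\paragraph{Problems A, B and C}
These are the settings of \cite{ck}. In Problem A, all players see the same reward and actions are hidden. In Problem B, rewards are private and i.i.d.\ across players, and actions are observed. In Problem C, rewards are private and i.i.d., and actions are hidden.

\paragraph{Problem D}
Asymmetry without signalling. Rewards are private and actions are hidden. In round $t$, player $i$ privately picks a \emph{target} $\bm x^i_t\in\X$ and plays its $i$th component. If the resulting joint action $\bm a_t$ equals $\bm x^i_t$, the player observes $Y^i_t(\bm a_t)$. Otherwise the player observes a number in $[0,1]$ chosen by an adversary who knows the instance and the whole history. The player is not told which case occurred.

\medskip
Two adversaries are of special interest. The \emph{honest} adversary always reports $Y^i_t(\bm a_t)$, so an upper bound for Problem D holds in Problems A, B and C. The \emph{mirror} adversary always reports $Y^i_t(\bm x^i_t)$. Against it, a player's observations do not depend on what the others do, so no message can be sent. We call the play of player $i$ against the mirror adversary that player's \emph{solo run}.

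\section{A zooming algorithm without signalling}\label{sec:algorithm}

The players face three difficulties. They must pick nearby targets from different data. They must recognize rounds in which all targets are \emph{exactly} equal, since only those rewards can be trusted. Finally, they must refine their grids at nearly the same times, although the right times depend on the unknown $z$.

\subsection{A distribution to agree on}

Let $\ell$ be the least power of two that is at least $C_0D\log_2(MLT)$, where $C_0$ is a large absolute constant. For integers $k$, set
\[
\eps_k=2^{-k/\ell},\qquad
H_k=\begin{cases}D(\lceil k/\ell\rceil+\log_2L)&k\ge1,\\0&k\le0,\end{cases}\qquad
m_k=\lceil\ell\eps_k^{-2}\rceil,\qquad \lambda_k=\frac1{m_k\eps_k}.
\]
Put $b=\ell\log_2\ell$, so that $\eps_{k-b}=\ell\eps_k$. There are at most $K=\ell\lceil\frac14\log_2T\rceil$ stages, and we write $H=H_K$. Then
\begin{equation}\label{eq:sizes}
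K\le\ell^2,\qquad H\le\ell/100,\qquad \max\{M,T,e2^H\}\le e^{\ell/100},\qquad \tfrac12T^{-1/4}\le\eps_K\le T^{-1/4}.
\end{equation}

We use a binary tree of closed boxes with root $\X$. A node of depth $h$ is halved along coordinate $1+(h\bmod D)$ into a lower and an upper child. On such a node, $\mu$ varies by at most
\[
\rho_h=\min\{1,L2^{-\lfloor h/D\rfloor}\}.
\]
A node of depth $H_k$ is a \emph{$k$-cell}. Note that $\rho_{H_k}\le\eps_k$. Because nodes are products of intervals, a node that contains every player's target also contains the joint action.

For $k\ge1$, let $w_k$ be the function that equals $(1+\lambda_k\mu(\bm o_y))^{m_k}$ on the $k$-cell $y$ with center $\bm o_y$. For $k\le0$, let $w_k=1$. Define
\begin{equation}\label{eq:gibbs}
Z_k(B)=\int_Bw_k,\qquad Z_k=Z_k(\X),\qquad \pi_k(B)=\frac{Z_k(B)}{Z_k},\qquad v_k=\frac{Z_{k-b}}{Z_k^{1/\ell}}.
\end{equation}
The distribution $\pi_k$ is close to the Gibbs distribution at temperature $\eps_k$, and $w_k$ has an exactly unbiased estimator. The number $v_k$ measures the volume of the near-optimal set. The unknown $\mu^*$ cancels in this ratio, which lets the players agree on $v_k$ very precisely. The ideal number of blocks in each half of stage $k\ge1$ is
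\begin{equation}\label{eq:n}
n_k=\ell^{10}\Big(\sqrt T+\eps_k^{-2}\max_{1\le j\le k}\eps_j^2\,2^{H_j}v_{j-1}\Big).
\end{equation}
Each player keeps estimates $\wh w_k$ and obtains $\wh Z_k,\wh\pi_k,\wh v_k,\wh n_k$ by substituting them into \eqref{eq:gibbs} and \eqref{eq:n}.

\subsection{Sampling from a common table}

A vector $\bm u\in[0,1)^H$ and a distribution $\pi$ determine a path down the tree. At step $h$, the path takes the lower child if $\bm u[h]$ is less than that child's conditional probability. The next definition records the vectors that reach a given node, and those that reach it with room to spare.

\begin{definition}\label{def:box}
Let $\pi$ be a distribution with a density. Let $B$ be a node with $\pi(B)>0$, and let $\X=B_0\supset B_1\supset\dots\supset B_h=B$ be the path to it. Put $q_\pi(B_g)=\pi(B_g)/\pi(B_{g-1})$. Let $I_g=[0,q_\pi(B_g))$ if $B_g$ is a lower child, and $I_g=[1-q_\pi(B_g),1)$ otherwise. The \emph{box} of $B$ is
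\[
S_\pi(B)=I_1\times\dots\times I_h\times[0,1)^{H-h}.
\]
The \emph{core} $S^\circ_\pi(B)$ is defined in the same way with every $q_\pi(B_g)$ multiplied by $1-1/\ell$. Both sets are empty if $\pi(B)=0$.
\end{definition}

The boxes of the nodes at any one depth partition $[0,1)^H$. We have $\vol S_\pi(B)=\pi(B)$, and $\vol S^\circ_\pi(B)\ge\pi(B)/2$ by \eqref{eq:sizes}. In place of shared randomness, the players use one fixed table of vectors.

\begin{lemma}\label{lem:table}
There are $\bm u_1,\bm u_2,\ldots\in[0,1)^H$ such that, for every set $J$ of consecutive integers in $[1,\ell^3T]$ and every product of intervals $S\subseteq[0,1)^H$,
\[
\tfrac12|J|\vol S-\ell^3\le\#\{s\in J:\bm u_s\in S\}\le2|J|\vol S+\ell^3.
\]
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. The same table serves every instance.

\subsection{Asymmetry without signalling (Problem D)}

Stage $k$ estimates $w_k$ and has two parts. The first samples from the broad distribution $\wh\pi_{k-1-b}$, so that every plausible cell is visited. The second samples from $\wh\pi_{k-1}$, so that heavy cells are measured precisely. In stage $k$, \emph{block} $s$ consists of rounds $(s-1)m_k+1,\dots,sm_k$ of the common clock. A player learns only from \emph{certified} blocks, in which its own data imply that everyone has the same target. The pseudocode is Algorithm~\ref{alg}. The endpoints of the parts are real numbers, and play stops after round $T$.

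\begin{algorithm}[ht]
\caption{\texttt{mZoom-D}, as run by each player}\label{alg}
\textbf{Input:} $T,M,d,L$ and the table of Lemma~\ref{lem:table}\;
Set $\tau=0$, and $\wh w_k=1$ for all $k\le0$\;
\For{$k=1,\dots,K$}{
Compute $\wh n_k$ from \eqref{eq:n}\;
\For{$j=k-1-b$ and then $j=k-1$}{
The current part is the interval $(\tau,\tau+\wh n_km_k]$, and its \emph{source} is $j$\;
In each round $t$ of the part, let $s=\lceil t/m_k\rceil$, find the $k$-cell $y$ with $\bm u_s\in S_{\wh\pi_j}(y)$, and take $\bm o_y$ as the target\;
Block $s$ is \emph{certified for $y$} if it lies in the middle half of the part, $\bm u_s\in S^\circ_{\wh\pi_j}(y)$, and $\wh\pi_j(y)\ge e^{-\ell/2}$\;
Increase $\tau$ by $\wh n_km_k$\;
}
On each $k$-cell $y$, let $\wh w_k$ be the average of $\prod_{t\in\text{block}}(1+\lambda_kY_t)$ over the blocks of this stage certified for $y$, where $Y_t$ is the player's observation, or $0$ if there are none\;
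If no block of this stage was certified, set $\wh w_k=1$\;
}
\end{algorithm}

Each estimate is either constant or supported on at most $T$ cells. A player therefore needs only $T\operatorname{poly}(\ell)$ arithmetic operations, and no covering oracle.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\mu\in\F(c,z)$ and $\zeta=\max\{z,2\}$. Against every adversary in Problem D, \texttt{mZoom-D} satisfies
\[
R_T\le C\,\ell^{12+D-z}\,c^{\frac1{\zeta+2}}\,T^{\frac{\zeta+1}{\zeta+2}}.
\]
The same bound holds for $\sum_t\Delta(\bm a_t)$ with probability at least $1-1/T$. In particular, on every $L$-Lipschitz instance and in each of Problems A, B, C and D,
\[
R_T=O\Big(\big(Md\log(MLT)\big)^{12}\,L^{\frac{Md}{Md+2}}\,T^{\frac{Md+1}{Md+2}}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\section{The price of not signalling}\label{sec:lower}

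In this section $L=1$, and rewards are Bernoulli and independent across players. Strategies may use any shared and private randomness. We write $\bm 1$ for the all-ones vector.

\subsection{Two peaks}

\begin{definition}\label{def:tip}
Let $\mu:\X\to[\frac14,\frac34]$ be $1$-Lipschitz with maximum $\beta$. It has a \emph{tip} of radius $\kappa$ at $\bm p$ if the cube $\{\|\bm x-\bm p\|\le\kappa\}$ lies in $\X$, $\mu(\bm x)=\beta-\|\bm x-\bm p\|$ on this cube, and $\mu\le\beta-\kappa$ outside it. For $|\theta|\le\kappa/8$ and $\bm p^\pm=\bm p\pm\frac\kappa2\bm 1$, the \emph{split} of this tip is
\[
\mu_\theta(\bm x)=\max\Big\{\min\{\mu(\bm x),\beta-\kappa\},\ \ \beta-\tfrac{3\kappa}4-\|\bm x-\bm p^-\|,\ \ \beta-\tfrac{3\kappa}4+\theta-\|\bm x-\bm p^+\|\Big\}.
\]
\end{definition}

The split is $1$-Lipschitz and satisfies $\min\{\mu,\beta-\kappa\}\le\mu_\theta\le\mu$. If $\theta\ne0$, it has a tip of any radius at most $|\theta|$ at its higher peak.

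\begin{lemma}\label{lem:peaks}
Let $T\ge\kappa^{-2}$. For every strategy there is $\theta$ with $0<|\theta|\le\kappa/8$ such that the regret on $\mu_\theta$ against the mirror adversary is at least $\sqrt\kappa\,T^{3/4}/64$.
\end{lemma}

\begin{proof}
Let $\eps=\sqrt\kappa\,T^{-1/4}/8$, so that $1/(8\sqrt T)\le\eps\le\kappa/8$. Draw $\theta$ uniformly from $[-\eps,\eps]$. Fix a round $t\le T$ and all the random seeds of the strategy.

For $i=1,2$, let $A_i$ indicate that the first coordinate played by player $i$ in round $t$ exceeds the corresponding coordinate of $\bm p$. If $A_1\ne A_2$, the joint action is at distance at least $\kappa/2$ from both peaks, and its gap is at least $\kappa/4$. If $\theta>0$ and $A_1=0$, or if $\theta<0$ and $A_1=1$, its gap is at least $|\theta|$.

Given $\theta$, the indicators $A_1$ and $A_2$ are independent, because they are functions of different solo runs. Put $\alpha(\theta)=P_\theta(A_1=1)$. Since $|\mu_\theta-\mu_{\theta'}|\le|\theta-\theta'|$ everywhere, Lemma~\ref{lem:kl} gives $|\alpha(\theta)-\alpha(\theta')|\le2\sqrt T|\theta-\theta'|$.

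If $\alpha$ never equals $\frac12$ on $[-\eps,\eps]$, it stays on one side of $\frac12$. The expected gap is then at least $\frac12\E\max\{\theta,0\}=\eps/8$. Otherwise $\alpha\in[\frac14,\frac34]$ on a subinterval of length $1/(8\sqrt T)$. There $P_\theta(A_1\ne A_2)\ge\frac14$ by independence, so the expected gap is at least
\[
\frac1{16\eps\sqrt T}\cdot\frac14\cdot\frac\kappa4=\frac\eps4.
\]
Summing over $t$ and averaging over the seeds, the regret averaged over $\theta$ is at least $\eps T/8$. Some $\theta\ne0$ attains at least this average.
\end{proof}

\subsection{The minimax lower bound}

\begin{theorem}\label{thm:lower}
Let $z\in[0,D]$ and $T\ge4$. For every strategy in Problem D, there are an instance in $\F(8^D,z)$ and an adversary for which
\[
R_T\ge\frac1{100}\max\Big\{T^{3/4},\ M^{-\frac1{z+2}}\,T^{\frac{z+1}{z+2}}\Big\}.
\]
\end{theorem}

\begin{proof}
The function $\frac34-\|\bm x-\frac12\bm 1\|$ has a tip of radius $\frac12$. Its splits have $N(r)\le2\cdot2^D$ for $r<\frac18$, and $N(r)\le8^D$ otherwise. They therefore lie in $\F(8^D,0)\subseteq\F(8^D,z)$, and Lemma~\ref{lem:peaks} gives the first term.

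The second term matters only for $z>2$. It follows from the standard hidden-bump argument, with the honest adversary. Put
\[
\delta=(MT)^{-1/(z+2)},\qquad n=\lceil\delta^{-z/D}\rceil\ge2,\qquad \eps=\delta/16,\qquad \sigma=2n\eps\le\delta^{1-z/D}/4.
\]
Let $\mu_0(\bm x)=\max\{\frac14,\frac12-\operatorname{dist}(\bm x,[0,\sigma]^D)\}$. Divide $[0,\sigma]^D$ into $n^D$ cubes of side $2\eps$. For such a cube $y$ with center $\bm o_y$, let $\mu_y(\bm x)=\max\{\mu_0(\bm x),\frac12+\eps-\|\bm x-\bm o_y\|\}$.

For $\mu_y$, we have $N(r)\le2^D$ when $r<\eps$, and $N(r)\le4^D$ when $r\ge\frac14$. In between, $\{\Delta\le r\}\subseteq[0,\sigma+r]^D$ and $\sigma/r\le4r^{-z/D}$, so $N(r)\le(\sigma/r+2)^D\le6^Dr^{-z}$. Hence $\mu_y\in\F(8^D,z)$.

Let $T_y$ count the joint actions in the interior of $y$, which is where $\mu_y$ and $\mu_0$ differ. Some $y$ has $\E_0T_y\le T/n^D\le\min\{T/4,T\delta^z\}$. By Lemma~\ref{lem:kl}, applied to the observations of all players together, the laws of the play under $\mu_0$ and $\mu_y$ are within total variation $(3M\eps^2T\delta^z)^{1/2}<\frac18$. Thus $\E_yT_y\le T/2$, and the regret on $\mu_y$ is at least $\eps T/2=\delta T/32$.
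\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that, for fixed $M$, $d$ and $c\ge8^D$, the minimax regret of Problem D on $\F(c,z)$ is $\widetilde\Theta(T^{\max\{3/4,(z+1)/(z+2)\}})$.

The bound also applies to any Problem C strategy that learns only from rounds whose joint action was scheduled in advance, because the adversary cannot affect such a strategy. Both peaks above lie on the grid $\{0,\frac14,\dots,1\}^D$. These strategies, which include \texttt{mDSEE}, thus have worst-case regret $\Omega(T^{3/4})$ even on a fixed finite set of arms.

\subsection{A single hard instance}

Zooming bounds are often read as statements about one instance as $T$ grows. The exponent $3/4$ persists under this reading. (Restarting \texttt{mZoom-D} at powers of two gives the matching upper bound without knowledge of $T$.)

\begin{theorem}\label{thm:fixed}
Let $\psi(T)\to\infty$. For every strategy that does not depend on the horizon, there is an instance in $\F(32^D,0)$ on which, against the mirror adversary, $R_T\ge T^{3/4}/\psi(T)$ for infinitely many $T$.
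\end{theorem}

\begin{proof}
Start with $\mu^1(\bm x)=\frac34-\|\bm x-\frac12\bm 1\|$ and $\kappa_1=\frac12$. Suppose $\mu^n$ has maximum $\beta_n$ and a tip of radius $\kappa_n$. Choose $T_n\ge\max\{n,\kappa_n^{-2}\}$ so large that
\[
\sqrt{\kappa_n}\,T_n^{3/4}/64-1\ge T_n^{3/4}/\psi(T_n).
\]
Let $\mu^{n+1}$ be the split given by Lemma~\ref{lem:peaks} at horizon $T_n$, with parameter $\theta_n$. It has a tip of radius $\kappa_{n+1}=\min\{|\theta_n|,1/(2MT_n^2)\}\le\kappa_n/8$, and
\begin{equation}\label{eq:floor}
\beta_{n+1}-\kappa_{n+1}\ge\beta_n-\kappa_n+\kappa_n/8.
\end{equation}
Hence the $\mu^n$ decrease to a $1$-Lipschitz limit $\mu$ with $\min\{\mu^n,\beta_n-\kappa_n\}\le\mu\le\mu^n$ for all $n$.

The means and the gaps of $\mu$ and $\mu^{n+1}$ differ by at most $\kappa_{n+1}$. Coupling the Bernoulli observations shows that the two regrets at time $T_n$ differ by at most $(MT_n^2+T_n)\kappa_{n+1}\le1$. This proves the regret bound at every $T_n$.

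It remains to bound $N(r)$ for $\mu$. For $r\ge\frac1{16}$ it is at most $16^D$. Otherwise choose $n$ with $\kappa_{n+1}/8\le r<\kappa_n/8$. If $\Delta(\bm x)\le r$, then $\mu^{n+1}(\bm x)\ge\beta_{n+1}-\kappa_{n+1}-r$. This exceeds $\beta_n-\kappa_n$ by \eqref{eq:floor}, and it is at least $\beta_{n+1}-9r$. So $\bm x$ is within $9r$ of one of the two new peaks of $\mu^{n+1}$, and $N(r)\le2\cdot18^D\le32^D$.
\end{proof}

\section{Conclusions}

We determined the minimax regret exponent of multiplayer Lipschitz bandits in which no information can pass between the players. From zooming dimension two upward, the players do as well as a central learner up to logarithmic factors. Below dimension two, the exponent stays at $3/4$. We have not optimized the logarithmic factors, and we do not determine the optimal dependence on the multiplier $c$ when $z<2$. The $T^{3/4}$ lower bound concerns strategies that cannot signal, and it does not apply to unrestricted strategies in Problem C.

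\appendix

\section{Important Lemmas}\label{app:lemmas}

The first lemma combines the chain rule for relative entropy and Pinsker's inequality \cite[Chapters 14--15]{book} with the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

\begin{lemma}\label{lem:kl}
Suppose an adaptive experiment makes a fixed number of Bernoulli observations. Let the conditional means of the $t$th observation under two instances be $p_t,q_t\in[\frac14,\frac34]$. Then the two laws of the experiment are within total variation $(3\,\E\sum_t(p_t-q_t)^2)^{1/2}$, where the expectation is under the first instance.
\end{lemma}

For a random variable $U$, write $\|U\|_p=(\E|U|^p)^{1/p}$.

\begin{lemma}[Rio \cite{rio}]\label{lem:rio}
If $p\ge2$, $U,V\in L^p$ and $\E[V\mid U]=0$, then $\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2$.
\end{lemma}

\begin{lemma}\label{lem:product}
Let $Y_1,\dots,Y_{m_k}\in[0,1]$ be independent with mean $\bar\mu$. Then $W=\prod_t\frac{1+\lambda_kY_t}{1+\lambda_k\bar\mu}$ satisfies $\E W=1$ and $\|W-1\|_\ell\le3$.
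\end{lemma}

\begin{proof}
The factors have the form $1+\xi_t$, where the $\xi_t$ are independent, centered and bounded by $\lambda_k$. By Lemma~\ref{lem:rio}, each factor multiplies the squared norm of the partial product by at most $1+\ell\lambda_k^2$. Since $\ell m_k\lambda_k^2\le1$, we get $\|W\|_\ell\le\sqrt e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:table}]
Let $P=\ell^3T$ and draw the $\bm u_s$ independently and uniformly. A binomial variable $V$ with mean $\nu$ has $\E e^V\le e^{2\nu}$ and $\E e^{-V}\le e^{-\nu/2}$. It therefore leaves $[\nu/2-\ell^3/2,\,2\nu+\ell^3/2]$ with probability at most $2e^{-\ell^3/2}$.

Consider the products of half-open intervals whose endpoints are multiples of $1/(2HP)$. By \eqref{eq:sizes}, there are at most $e^{\ell^2}$ of them, and at most $e^\ell$ sets $J$. By a union bound, some table satisfies all the corresponding inequalities with $\ell^3/2$ in place of $\ell^3$. Any product of intervals lies between two grid products whose volumes are within $1/P$ of its own. This changes the bounds by at most $2$.
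\end{proof}

\section{Regret analysis for \texttt{mZoom-D}}\label{app:upper}

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants that do not depend on $C_0$. We take $C_0$ large enough that $\ell$ exceeds every absolute constant that arises. We first analyze the solo runs, and then show that the adversary cannot move the players off them.

\subsection{The ideal distributions}

Let $\Phi(\eps)=\int_\X e^{-\Delta/\eps}$.

\begin{lemma}\label{lem:gibbs}
For every $k\le K$:
\begin{enumerate}
\item[(a)] $e^{-\ell/100}\le\Phi(\eps_k)\le1$, and the density of $\pi_k$ is within a factor $e^2$ of $e^{-\Delta/\eps_k}/\Phi(\eps_k)$;
\item[(b)] $\pi_k(B)\lesssim\pi_{k-1}(B)$ for every node $B$;
\item[(c)] $v_k\asymp\Phi(\ell\eps_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A $K$-cell containing a maximizer has volume $2^{-H}$, and $\Delta\le\eps_k$ on it. So $\Phi(\eps_k)\ge e^{-1}2^{-H}\ge e^{-\ell/100}$. Next,
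\begin{equation}\label{eq:logw}
|\log w_k-\mu/\eps_k|\le1.
\end{equation}
For $k\le0$ this holds because $\eps_k\ge1$. For $k\ge1$ it follows from $x-x^2/2\le\log(1+x)\le x$, from $m_k\lambda_k^2\le1/\ell$, and from $|\mu-\mu(\bm o_y)|\le\eps_k/2$ on a $k$-cell $y$. This proves (a).

Since $1\le\eps_{k-1}/\eps_k\le1+1/\ell$, Jensen's inequality gives $\Phi(\eps_k)\ge\Phi(\eps_{k-1})^{1+1/\ell}\gtrsim\Phi(\eps_{k-1})$. Now (b) follows from (a).

By \eqref{eq:logw}, $Z_k\asymp e^{\mu^*/\eps_k}\Phi(\eps_k)$. Since $\eps_{k-b}=\ell\eps_k$, we get $v_k\asymp\Phi(\ell\eps_k)/\Phi(\eps_k)^{1/\ell}\asymp\Phi(\ell\eps_k)$.
\end{proof}

A node of depth at most $H_k$ is \emph{$k$-active} if it contains a point with $\Delta\le\ell\eps_k$, and \emph{$k$-inactive} otherwise. The root is active, and so are the ancestors of an active node. An active node of depth less than $H_k$ has an active child. Thus every active node contains a $k$-cell on which $\Delta\le(\ell+1)\eps_k$, and Lemma~\ref{lem:gibbs}(a) gives
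\begin{equation}\label{eq:mass}
\pi_k(B)\ge e^{-1.1\ell}\ \text{ if $B$ is $k$-active},\qquad \pi_k(B)\le e^{-0.9\ell}\ \text{ if $B$ is $k$-inactive}.
\end{equation}

Put $Q_k=n_km_k$. Both $n_k$ and $Q_k$ are nondecreasing in $k$. The \emph{ideal schedule} is the one in which both parts of stage $k$ have length $Q_k$. Let $k^*$ be the least $k\ge1$ with $Q_k\ge2T$. Then $k^*\le K$, and $n_k\le2T$ for $1\le k<k^*$. For the analysis, we let the solo runs continue past round $T$, so that all their estimates are defined.

\subsection{Accurate estimates}

\begin{definition}
For $1\le k<k^*$, the estimate $\wh w_k$ is \emph{accurate} if every node $B$ of depth at most $H_k$ satisfies
\begin{equation}\label{eq:accurate}
\frac{|\wh Z_k(B)-Z_k(B)|}{Z_k}\le\min\Big\{\frac{\pi_k(B)}{\ell^2},\ \ell\sqrt{\frac{\pi_k(B)}{n_k}}\Big\}+e^{-3\ell/2}.
\end{equation}
For $k\le0$ the estimate is exact, and we also call it accurate.
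\end{definition}

\begin{lemma}\label{lem:accurate}
Let $1\le k<k^*$ and let $\wh w_k$ be accurate.
\begin{enumerate}
\item[(a)] $|\wh Z_k/Z_k-1|\le2\ell^{-4}T^{-1/4}$.
\item[(b)] If $B$ is $k$-active, then $|\wh\pi_k(B)/\pi_k(B)-1|\lesssim\ell^{-2}$. If $B$ is $k$-inactive, then $\wh\pi_k(B)<e^{-\ell/2}$.
\item[(c)] If $B$ is $k$-active, has depth less than $H_k$, and has lower child $B'$, then
\[
|q_{\wh\pi_k}(B')-q_{\pi_k}(B')|\le\eta_k(B):=\frac{8\ell}{\sqrt{n_k\pi_k(B)}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For active $B$, \eqref{eq:mass} and $n_k\le2T$ show that $e^{-3\ell/2}$ is at most the minimum in \eqref{eq:accurate}. Taking $B=\X$ and using $n_k\ge\ell^{10}\sqrt T$ gives (a). Part (b) follows from (a), \eqref{eq:mass} and the first term of the minimum.

For (c), the errors in $\wh Z_k(B)$ and $\wh Z_k(B')$ are each at most $2\ell Z_k\sqrt{\pi_k(B)/n_k}$. The error in their ratio is at most the sum of these errors divided by $\wh Z_k(B)$, and $\wh Z_k(B)\ge Z_k\pi_k(B)/2$.
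\end{proof}

\begin{lemma}\label{lem:core}
Let $j<k^*$, let $\wh w_j$ and $\wh w_j'$ be accurate, and let $y$ be a node of depth between $H_j$ and $H$.
\begin{enumerate}
\item[(a)] If $\wh\pi_j(y)\ge e^{-\ell/2}$, then $S^\circ_{\wh\pi_j}(y)\subseteq S_{\wh\pi_j'}(y)$.
\item[(b)] If $\pi_j(y)\ge1/(2T)$, then $\wh\pi_j(y)\ge\pi_j(y)/2\ge e^{-\ell/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are immediate for $j\le0$. For $j\ge1$, the $j$-cell containing $y$ is active, by Lemma~\ref{lem:accurate}(b) in case (a) and by \eqref{eq:mass} in case (b). Lemma~\ref{lem:accurate}(b) therefore applies to this cell and all its ancestors. Below this cell, all three distributions split evenly. This proves (b). It also shows that $q_{\wh\pi_j}\le(1+O(\ell^{-2}))q_{\wh\pi_j'}$ along the path to $y$. Hence $(1-1/\ell)q_{\wh\pi_j}\le q_{\wh\pi_j'}$ along that path, which is (a).
\end{proof}

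\begin{lemma}\label{lem:time}
Put $\gamma=\ell^{-3}T^{-1/4}$. Let $1\le k\le k^*$, and consider a run whose estimates $\wh w_j$ are accurate for all $j<k$. Then $|\wh n_k/n_k-1|\le\gamma$. Each endpoint of a part of stage $k$ is within $\gamma\tau$ of its value $\tau$ in the ideal schedule, and $\gamma\tau\le2Q_k/\ell$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:accurate}(a), $|\wh v_j/v_j-1|\le\gamma$ for $j<k$. Maxima and sums of positive numbers preserve this relative error, so it holds for $\wh n_1,\dots,\wh n_k$ and for the endpoints. Finally, $\tau\le2KQ_k\le2\ell^2Q_k$.
\end{proof}

\subsection{The good event}

Let $G$ be the event that, in each of the $M$ solo runs, $\wh w_k$ is accurate for all $k<k^*$. This event depends only on the $\omega_t$.

\begin{lemma}\label{lem:good}
$P(G^c)\le1/T$.
\end{lemma}

\begin{proof}
Fix a solo run and $1\le k<k^*$. Condition on this run up to the end of stage $k-1$, and suppose that its estimates so far are accurate. The targets and certified blocks of stage $k$ are then fixed, and the rewards in that stage are independent. By Lemma~\ref{lem:time}, the stage ends by round $8KT\le\ell^3T$, so Lemma~\ref{lem:table} applies to its blocks. Let $\nu(y)$ be the number of blocks certified for the $k$-cell $y$.

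\emph{Step 1: counting certified blocks.} The middle half of each part contains at least $n_k/3$ consecutive blocks. Suppose a source $j\in\{k-1-b,k-1\}$ has $n_k\pi_j(y)\ge\ell^4$. Then Lemma~\ref{lem:core}(b) applies, and the core of $y$ has volume at least $\pi_j(y)/4$. By Lemma~\ref{lem:table},
\begin{equation}\label{eq:count}
\nu(y)\ge n_k\pi_j(y)/24-\ell^3\gtrsim n_k\pi_j(y).
\end{equation}
Call $y$ \emph{plausible} if it contains a point with $\Delta\le2\ell\eps_k$. On a plausible cell, $\Delta\le3\ell\eps_{k-1}=3\eps_{k-1-b}$. By Lemma~\ref{lem:gibbs}(a), (c) and \eqref{eq:n},
\[
\pi_{k-1-b}(y)\gtrsim\frac{2^{-H_k}}{\Phi(\ell\eps_{k-1})}\gtrsim\frac1{2^{H_k}v_{k-1}}\ge\frac{\ell^{10}}{n_k}.
\]
So \eqref{eq:count} gives $\nu(y)\gtrsim\ell^{10}$. If $n_k\pi_k(y)\ge\ell^{10}$, then Lemma~\ref{lem:gibbs}(b) and \eqref{eq:count} with $j=k-1$ give $\nu(y)\gtrsim n_k\pi_k(y)$. Hence every plausible cell satisfies
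\begin{equation}\label{eq:nu}
\nu(y)\gtrsim\max\{\ell^{10},\,n_k\pi_k(y)\}.
\end{equation}

\emph{Step 2: concentration.} Fix a node $B$ of depth at most $H_k$. The error $(\wh Z_k(B)-Z_k(B))/Z_k$ is a sum over the $k$-cells $y\subseteq B$. If $\nu(y)\ge1$, the term of $y$ is
\[
\frac{\pi_k(y)}{\nu(y)}\sum_{s\text{ certified for }y}(W_s-1),
\]
where the $W_s$ are independent variables as in Lemma~\ref{lem:product}. If $\nu(y)=0$, the term is $-\pi_k(y)$.

By Lemmas~\ref{lem:rio} and~\ref{lem:product} and by \eqref{eq:nu}, the sum over plausible cells has squared $L^\ell$ norm at most
\[
9\ell\sum_{y\subseteq B\text{ plausible}}\frac{\pi_k(y)^2}{\nu(y)}\lesssim\ell\min\Big\{\frac{\pi_k(B)^2}{\ell^{10}},\ \frac{\pi_k(B)}{n_k}\Big\}.
\]
The other cells have total $\pi_k$-mass at most $e^{-1.9\ell}$ by Lemma~\ref{lem:gibbs}(a), so their sum has $L^\ell$ norm at most $3e^{-1.9\ell}$. The $L^\ell$ norm of the whole error is thus at most $1/e$ times the right side of \eqref{eq:accurate}. By Markov's inequality, \eqref{eq:accurate} fails at $B$ with conditional probability at most $e^{-\ell}$.

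A union bound over the players, the first inaccurate stage and the nodes gives $P(G^c)\le MK2^{H+1}e^{-\ell}\le1/T$.
\end{proof}

\begin{lemma}\label{lem:solo}
On $G$, against any adversary, each player's targets in rounds $1,\dots,T$ are those of its solo run.
\end{lemma}

\begin{proof}
First compare the solo runs with one another. Suppose one of them certifies a block for $y$ in a stage $k<k^*$. By Lemma~\ref{lem:time}, corresponding endpoints of different runs in this stage differ by at most $4Q_k/\ell<\wh n_km_k/4$. The block lies in the middle half of its part, so it lies in the same part for every run. By Lemma~\ref{lem:core}(a), every solo run has target $\bm o_y$ throughout the block.

Now induct on $t\le T$. In a solo run, the first part of stage $k^*$ has length at least $2(1-\gamma)T\ge T$, so the stages completed before round $t$ all have $k<k^*$. A player's target in round $t$ depends only on its observations in certified blocks of completed stages. By the induction hypothesis and the previous paragraph, all actual targets coincided in those blocks. The joint action then equaled the target, so those observations were the same as in the solo run.
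\end{proof}

\subsection{The cost of disagreement}

The next lemma is where the geometry enters. Set $n_j=0$ for $j\le0$.

\begin{lemma}\label{lem:envelope}
For each $j<k^*$ and $\bm u\in[0,1)^H$, there is a node $E_j(\bm u)$ of depth at most $H_j$ such that $\bm u\in S_{\wh\pi_j}(E_j(\bm u))$ for every accurate $\wh w_j$. These nodes can be chosen so that, for every set $J$ of consecutive integers in $[1,T]$,
\[
\sum_{s\in J}\ \max_{E_j(\bm u_s)}\Delta\lesssim\ell\eps_j(|J|+n_j).
\]
\end{lemma}

\begin{proof}
For $j\le0$, take the root and use $\Delta\le1\le\eps_j$. For $j\ge1$, follow the path determined by $\bm u$ and $\pi_j$. Stop at a node $B$ of depth $h<H_j$, with lower child $B'$, if
\[
|\bm u[h+1]-q_{\pi_j}(B')|\le\eta_j(B)\quad\text{or the next node on the path is $j$-inactive.}
\]
If this never happens, stop at depth $H_j$. Let $E_j(\bm u)$ be the node where we stop. It is active, and by Lemma~\ref{lem:accurate}(c) every accurate estimate follows the same path to it.

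If $E_j(\bm u)$ has depth $h$, then $\Delta\le\ell\eps_j+\rho_h$ on it. Since $\rho_{H_j}\le\eps_j$, it remains to sum $\rho_h$ over the indices $s\in J$ that stop at a depth $h<H_j$.

The vectors that stop at a given active node $B$ of such a depth are covered by two products of intervals. The first has volume at most $2\eta_j(B)\pi_j(B)=16\ell\sqrt{\pi_j(B)/n_j}$. The second is the box of the inactive child of $B$, if there is one. By \eqref{eq:mass} and $n_j\le2T$, its volume is at most $e^{-0.9\ell}\le\sqrt{\pi_j(B)/n_j}$. Let $A_h$ be the number of active nodes of depth $h$. By Lemma~\ref{lem:table} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:stops}
\#\{s\in J:\ E_j(\bm u_s)\text{ has depth }h\}\lesssim\ell|J|\sqrt{A_h/n_j}+\ell^3A_h.
\end{equation}

To bound $A_h$, write $\rho_h=2^{-i}$ and put $g=i\ell+1$. Since $h<H_j$, we have $i<\lceil j/\ell\rceil$, and so $g\le j$. Also $H_g>h$ and $\eps_{g-1}=\rho_h\ge\eps_j$. The active nodes of depth $h$ therefore lie in $\{\Delta\le2\ell\eps_{g-1}\}$. This set has volume at most $e^2\Phi(\ell\eps_{g-1})\lesssim v_{g-1}$, while each node has volume at least $2^{-H_g}$. By \eqref{eq:n},
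\[
\rho_h^2A_h\lesssim\eps_g^2\,2^{H_g}v_{g-1}\le\ell^{-10}\eps_j^2n_j.
\]
Multiply \eqref{eq:stops} by $\rho_h$ and use $\rho_h\ge\eps_j$. Depth $h$ then contributes $O(\ell^{-4}\eps_j|J|+\ell^{-7}\eps_jn_j)$. There are at most $\ell$ depths, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on $G$. By Lemma~\ref{lem:solo}, the targets are those of the solo runs. In the ideal schedule, every round $t\le T$ belongs to a stage $k\le k^*$.

\emph{Rounds near an endpoint.} Call a round $t\le T$ \emph{unsettled} if $|t-\tau|\le\gamma\tau$ for an endpoint $\tau$ of one of these ideal parts. Such an endpoint has $\tau\le2T$. So there are at most $2K(4\gamma T+1)\lesssim T^{3/4}+\ell^2$ unsettled rounds, and each costs at most $1$. In every other round, all players are in the same part as the ideal schedule, by Lemma~\ref{lem:time}.

\emph{The remaining rounds.} Fix an ideal part of stage $k\le k^*$ with source $j$. Let $J$ index the blocks that meet this part by round $T$, so that $|J|\le\min\{Q_k,T\}/m_k+2$. In a settled round of this part that belongs to block $s$, every target lies in $E_j(\bm u_s)$, and hence so does the joint action. By Lemma~\ref{lem:envelope}, these rounds cost
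\[
O\big(\ell\eps_jm_k(|J|+n_j)\big).
\]
We have $\eps_j\le2\ell\eps_k$. Also $m_k\le Q_k$ and $m_k\lesssim\ell T$. Finally, $m_kn_j\le Q_k$, and for $j\ge1$ we have $m_kn_j\lesssim\ell^2Q_j\le2\ell^2T$. The cost of the part is therefore $O(\ell^4\eps_k\min\{Q_k,T\})$. Summing over at most $2\ell^2$ parts,
\begin{equation}\label{eq:master}
\sum_{t\le T}\Delta(\bm a_t)\lesssim T^{3/4}+\ell^2+\ell^6\max_{1\le k\le K}\eps_k\min\{Q_k,T\}.
\end{equation}

\emph{The zooming dimension.} For $1\le j\le K$, let $r_j=2^{-\lceil j/\ell\rceil}$. Then $2^{H_j}=(L/r_j)^D$ and $r_j\le\eps_j\le\eps_{j-1}\le2r_j$. Lemma~\ref{lem:gibbs}(c) gives $v_{j-1}\lesssim\vol\{\Delta\le2\ell^2r_j\}+e^{-\ell}$. With $c'=c(2\ell^2)^{D-z}$, equations \eqref{eq:volume} and \eqref{eq:sizes} give
\[
2^{H_j}v_{j-1}\lesssim c'r_j^{-z}.
\]
For $j\le k$ we have $r_j^{2-z}\le r_k^{2-\zeta}$: the coarsest scale dominates when $z\le2$, and the finest when $z\ge2$. Therefore
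\[
Q_k\lesssim\ell^{11}\big(\sqrt T\,r_k^{-2}+c'r_k^{-\zeta-2}\big).
\]
The inequality $r\min\{Ar^{-p},T\}\le A^{1/p}T^{1-1/p}$ holds for $p\ge1$. Applying it to both terms,
\[
\eps_k\min\{Q_k,T\}\lesssim\ell^{11/2}T^{3/4}+(\ell^{11}c')^{\frac1{\zeta+2}}T^{\frac{\zeta+1}{\zeta+2}}.
\]
Substitute this into \eqref{eq:master}, and use $c\ge1$, $\zeta\ge2$ and $(2\ell^2)^{1/(\zeta+2)}\le\ell$. This gives the stated bound on $G$. By Lemma~\ref{lem:good}, the event $G^c$ adds at most $1$ to $R_T$. The last claim of the theorem is the case $z=D\ge2$ and $c=(2L)^D$.
\end{proof}

\end{document}
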